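\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\begin{document}

\title{The Exact Mixed-Column Threshold of the Hyperbolic Bound for DNA File Retrieval\\ with Linear Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Reading a file from a DNA pool is commonly modeled as sampling encoded symbols, uniformly and without noise, until the file can be decoded. Suppose that two files of dimensions $s_1$ and $s_2$, not both one, are encoded by a linear code of dimension $k=s_1+s_2$. Their expected retrieval times were conjectured to obey the hyperbolic bound $s_1/E_1+s_2/E_2\leq1$. Vlachos and Bar-Lev proved this for systematic generator matrices with no zero columns in which at most $(k-2)/2$ columns are mixed, that is, involve both files. We determine how many mixed columns can be allowed. Let $\beta=\binom{k}{s_1}s_1^{s_1}s_2^{s_2}/k^k$. We prove the bound for every linear code, systematic or not and over any finite field, with at most $(k-2)/(2\beta)$ mixed columns. For each larger number of mixed columns, we construct systematic codes that violate the bound over every sufficiently large field. For two files of dimension $s$, the permitted number of mixed columns thus grows from $s-1$ to about $\sqrt{\pi}\,s^{3/2}$. The proof runs the retrieval process together with an independent stream of generic side information. It also gives a criterion for any number of files, which is again exact over sufficiently large fields.
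\end{abstract}

\section{Introduction}

Synthetic DNA can hold information at very high density and for very long periods, and a series of experiments has shown that it can serve as an archival medium~\cite{church2012next,goldman2013towards,organick2018random}. The data are written on many short strands that share one pool and have no physical order. A sequencer returns randomly chosen strands from this pool, so the cost of reading depends on how many samples the decoder needs. The coding problems raised by such systems are surveyed in~\cite{milenkovic2024dna,sabary2024survey}.

Bar-Lev et al.~\cite{barlev2025cover} formulated this cost as a coded version of the Coupon Collector Problem. In its uniform noiseless form, which we adopt, encoded symbols are drawn independently and uniformly until they determine the requested data. The recovery of the whole message is studied in, e.g.,~\cite{barlev2025cover,gross2026optimal}, and the recovery of one information symbol in~\cite{gruica2025combinatorial,boruchovsky2026making,hofmeister2026random,barlev2026pi}. Between these two cases, Abraham et al.~\cite{abraham2024covering} considered requests for a fixed number of equal-sized files, and Gruica et al.~\cite{gruica2026generalized} considered requests for a fixed number of information symbols.

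Bar-Lev~\cite{barlev26coded} asked how the retrieval times of two given files trade off against each other. Write $s_i$ for the dimension of file $F_i$ and $E_i(G)$ for its expected retrieval time under a generator matrix $G$ with $k=s_1+s_2$ rows and $n$ columns. The conjecture of~\cite{barlev26coded} is the hyperbolic bound
\[
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq1
\]
for $\max\{s_1,s_2\}\geq2$. It was proved there for codes without \emph{mixed columns}, which are the columns that involve both files. The closest work to ours is that of Vlachos and Bar-Lev~\cite{vlachos2026hyperbolic}. For a systematic matrix with $M$ mixed columns and no zero columns, they bounded the left side by $1+(M-(k-2)/2)/n$, and so proved the conjecture for $M\leq(k-2)/2$. To our knowledge, no larger range of $M$ has been published. Their argument projects the code onto each file, and therefore credits a mixed column in full to both files.

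In this work, we find the exact amount that a mixed column can contribute. Let
\begin{equation}\label{eq:beta}
\beta:=\binom{k}{s_1}\Bigl(\frac{s_1}{k}\Bigr)^{s_1}\Bigl(\frac{s_2}{k}\Bigr)^{s_2}.
\end{equation}
We prove that every rank-$k$ generator matrix, over any finite field, satisfies
\begin{equation}\label{eq:two_file}
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq1+\frac{\beta M-(k-2)/2}{n}.
\end{equation}
We also show that, for every $s_1$, $s_2$, and $M$, the numerator on the right is approached by long systematic codes over large fields. Hence the hyperbolic bound holds for $M\leq(k-2)/(2\beta)$, and for each larger $M$ it fails for some code over every sufficiently large field. For $\max\{s_1,s_2\}\geq2$, this threshold is at least twice that of~\cite{vlachos2026hyperbolic} and has order $k\sqrt{\min\{s_1,s_2\}}$. Both the inequality and the construction extend to any number of files. Extensions to nonsystematic codes and to more than two files were posed as open directions in~\cite{vlachos2026hyperbolic}.

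Our proof gives the decoder a second, independent stream of generic vectors from the files, and integrates a quadratic inequality over the clocks of both streams. Two ingredients have earlier sources. The inequality groups the columns into parallel classes modulo the current span and uses one square for each class. This is the observation with which Dughmi, Roughgarden, and Yan~\cite[Sec.~4.3]{dughmi2011convex} proved that the expected rank of a matroid is concave under Poisson sampling. Appending a Poisson number of auxiliary columns was used by Bar-Lev, Elishco, and Gabrys~\cite{barlev2026pi} to bound single-symbol retrieval times in symmetric ensembles.

Section~\ref{sec:prelim} sets up the model and recalls the known bound. Section~\ref{sec:process} analyzes the two streams. In Section~\ref{sec:bounds} we derive the upper bound, the matching construction, and the threshold, and in Section~\ref{sec:conclusion} we list the questions that remain.

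\section{Notation and Problem Formulation}\label{sec:prelim}

\subsection{Notations}

We write $[m]=\{1,\ldots,m\}$ and $H_m=\sum_{\ell=1}^m1/\ell$, and we denote linear span by $\langle\cdot\rangle$. The proofs do not depend on the number of files, so we allow $f\geq2$ files with positive dimensions $s_1,\ldots,s_f$ that sum to $k$. The coordinates of $\F_q^k$ are split into blocks of these sizes, and file $F_i$ is the subspace of vectors supported on the $i$-th block. Thus $\F_q^k=F_1\oplus\cdots\oplus F_f$. For $J\subseteq[f]$, put $s(J):=\sum_{i\in J}s_i$.

A \emph{generator matrix} is any matrix $G\in\F_q^{k\times n}$ of rank $k$. Its columns $g_1,\ldots,g_n$ may be zero or repeated. It is \emph{systematic} if every standard basis vector occurs as a column.

Indices $\xi_1,\xi_2,\ldots$ are sampled independently from the uniform distribution on $[n]$. Let $\tau_i$ be the least $r$ for which $F_i\subseteq\langle g_{\xi_1},\ldots,g_{\xi_r}\rangle$, and let $E_i(G):=\E[\tau_i]$.

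\begin{definition}
The \emph{file support} of a column is the set of all $i\in[f]$ for which its component in $F_i$ is nonzero. The column is \emph{pure} if this set has one element and \emph{mixed} if it has at least two. The \emph{mixing pattern} of $G$ is the multiset $\cI=\{I_1,\ldots,I_M\}$ of the file supports of its $M$ mixed columns.
\end{definition}

For two files every $I_j$ equals $\{1,2\}$, and the pattern only records $M$.

\begin{definition}\label{def:beta}
Let $X_1,\ldots,X_f$ be independent, where $X_i$ is the time of the $s_i$-th arrival in a Poisson process of rate $s_i$. For a nonempty set $I\subseteq[f]$ and a pattern $\cI$, define
\[
\beta(I):=\E\Bigl[\max_{i\in I}X_i\Bigr]-1,
\qquad
\Delta(\cI):=\sum_{I\in\cI}\beta(I)-\frac{k-f}{2}.
\]
\end{definition}

Since $\E[X_i]=1$, we have $\beta(\{i\})=0$. Lemma~\ref{lem:beta} below shows that for two files $\beta(\{1,2\})$ is the constant in~\eqref{eq:beta}.

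\subsection{The Hyperbolic Bound}

The conjecture of Bar-Lev reads as follows.

\begin{conjecture}[Universal Hyperbolic Bound~\cite{barlev26coded}]\label{conj:hyperbolic}
If $f=2$ and $\max\{s_1,s_2\}\geq2$, then every generator matrix $G$ satisfies
\begin{equation}\label{eq:hyperbolic}
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq1.
\end{equation}
\end{conjecture}

The case $s_1=s_2=1$ has to be excluded, since there are codes of dimension two that retrieve each symbol in fewer than two expected draws~\cite{barlev2025cover,boruchovsky2026making}. For $f=2$ and a systematic $G$ with no zero columns, Vlachos and Bar-Lev~\cite{vlachos2026hyperbolic} proved
\begin{equation}\label{eq:old}
\frac{s_1}{E_1(G)}+\frac{s_2}{E_2(G)}\leq1+\frac{M-(k-2)/2}{n}.
\end{equation}
Their main theorem is the resulting case $M\leq(k-2)/2$ of Conjecture~\ref{conj:hyperbolic}. We use~\eqref{eq:old} only for comparison.

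\section{A Two-Clock Perspective on File Retrieval}\label{sec:process}

Fix a generator matrix $G$ with mixing pattern $\cI$. We enlarge the sampled span by side information that runs on its own clock. We then evaluate or bound four counts attached to the enlarged span, by advancing one clock at a time.

\subsection{Generic Side Information}

We begin with the standard passage to continuous time. Let the draws take place at the arrivals of an independent Poisson process of rate $n$. The $n$ columns are then drawn according to independent Poisson processes of rate one. Let $V(t)$ be the span of the columns drawn by time $t$. The gaps between draws have mean $1/n$ and are independent of $\tau_i$, so
\begin{equation}\label{eq:theta}
\theta_i:=\int_0^\infty\Pr[F_i\not\subseteq V(t)]\,dt=\frac{E_i(G)}{n}.
\end{equation}
This number is positive, and it is finite because $G$ has rank $k$.

Let $\K$ be the field of rational functions over $\F_q$ in $\sum_is_i^2$ indeterminates. From now on, all spans, including the files, are taken over $\K$. Extending the field preserves ranks, so it does not affect the retrieval times. For $i\in[f]$ and $a\in[s_i]$, let $h_{i,a}\in F_i$ be a vector whose $s_i$ coordinates in the $i$-th block are indeterminates, with no indeterminate used twice. We call the $h_{i,a}$ \emph{auxiliary vectors}. They serve only the analysis and place no restriction on $q$.

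\begin{lemma}\label{lem:generic}
Let $W$ be spanned by some columns of $G$ and some auxiliary vectors other than $h_{i,a}$. If $h_{i,a}\in W$, then $F_i\subseteq W$. In particular, $h_{i,1},\ldots,h_{i,s_i}$ is a basis of $F_i$.
\end{lemma}

\begin{IEEEproof}
Let $\K'$ be the subfield generated over $\F_q$ by the indeterminates that do not occur in $h_{i,a}$. The given generators of $W$ have entries in $\K'$, so $W$ is the common kernel of a family of linear forms with coefficients in $\K'$. The $s_i$ indeterminates in $h_{i,a}$ are linearly independent over $\K'$. Hence a form in this family that vanishes at $h_{i,a}$ has zero coefficients on the $i$-th block, and it vanishes on $F_i$. This proves the first claim. For the second, $\langle h_{i,1},\ldots,h_{i,a-1}\rangle$ has dimension less than $s_i$, so it does not contain $h_{i,a}$.
\end{IEEEproof}

Take Poisson processes of rates $s_1,\ldots,s_f$, independent of each other and of the draws, and denote their time variable by $y$. Let $z_i(y)$ be the number of arrivals of the $i$-th process by time $y$, capped at $s_i$. Define
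\begin{align*}
U(y)&:=\langle h_{i,a}:i\in[f],\ a\leq z_i(y)\rangle,\\
W(t,y)&:=V(t)+U(y).
\end{align*}
We take $X_i$ in Definition~\ref{def:beta} to be the time at which $z_i$ reaches $s_i$. By Lemma~\ref{lem:generic} and the directness of the sum of the files,
\begin{equation}\label{eq:U}
\dim U(y)=\sum_{i}z_i(y),\qquad F_i\subseteq U(y)\iff y\geq X_i.
\end{equation}

For a nonnegative quantity $Q$ determined by the state of the two streams at $(t,y)$, write
\[
\cA[Q]:=\int_0^\infty\!\!\int_0^\infty\E[Q(t,y)]\,dt\,dy.
\]
Inside $\cA$ we abbreviate $W=W(t,y)$ and $z_i=z_i(y)$. For a real function $\varphi$ on the subspaces of $\K^k$ and a vector $v$, put
\[
D_v\varphi(W):=\varphi(W)-\varphi(W+\langle v\rangle).
\]

\begin{lemma}\label{lem:drift}
Suppose that $\varphi$ is nonincreasing under inclusion and $\varphi(\K^k)=0$. Then
\begin{align}
\cA\Bigl[\sum_{j=1}^nD_{g_j}\varphi(W)\Bigr]&=\int_0^\infty\!\E[\varphi(U(y))]\,dy,\label{eq:drift_t}\\
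\cA\Bigl[\sum_{i:\,z_i<s_i}\!s_iD_{h_{i,z_i+1}}\varphi(W)\Bigr]&=\int_0^\infty\!\E[\varphi(V(t))]\,dt.\label{eq:drift_y}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $y$. The set of drawn indices is a finite-state Markov chain, independent of $U(y)$, in which each missing index enters at rate one. An index that has already entered satisfies $D_{g_j}\varphi(W)=0$. The forward equation therefore gives
\[
-\frac{\partial}{\partial t}\E[\varphi(W(t,y))]=\E\Bigl[\sum_{j=1}^nD_{g_j}\varphi(W(t,y))\Bigr].
\]
We have $W(0,y)=U(y)$, and $\E[\varphi(W(t,y))]\to0$ as $t\to\infty$ because $G$ has rank $k$. Integrating over $t$ and then over $y$ proves~\eqref{eq:drift_t}.

Now fix $t$. The vector $(z_1(y),\ldots,z_f(y))$ is a finite-state Markov chain independent of $V(t)$. While $z_i<s_i$, it adds $h_{i,z_i+1}$ to the span at rate $s_i$. Moreover, $W(t,0)=V(t)$, and $U(y)=\K^k$ once $y\geq\max_iX_i$. Integrating the forward equation over $y$ and then over $t$ proves~\eqref{eq:drift_y}. All integrands are nonnegative, so the order of integration is immaterial.
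\end{IEEEproof}

\subsection{Covers and Their Counts}

\begin{definition}
A \emph{cover} of a subspace $W$ is a subspace $L\supseteq W$ of dimension $\dim W+1$. For such an $L$, let
\begin{align*}
\nu(L)&:=|\{j\in[n]:W+\langle g_j\rangle=L\}|,\\
J(L)&:=\{i\in[f]:W+F_i=L\}.
\end{align*}
\end{definition}

Thus $\nu(L)$ counts the columns that would move the span from $W$ to $L$, and $J(L)$ lists the files that this move would complete. Each column outside $W$ is counted by exactly one cover, and each file is listed by at most one. Sums over $L$ below range over the covers of $W=W(t,y)$ and have finitely many nonzero terms.

The first clock gives three of the four counts.

\begin{lemma}\label{lem:counts}
We have
\begin{align}
\cA\Bigl[\sum_L\nu(L)\Bigr]&=\frac{k+f}{2},\label{eq:first}\\
\cA\Bigl[\sum_L\nu(L)^2\Bigr]&\leq n+\sum_{I\in\cI}\beta(I),\label{eq:second}\\
\cA\Bigl[\sum_{L:\,i\in J(L)}\nu(L)\Bigr]&=1\quad\text{for every }i\in[f].\label{eq:cross}
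\end{align}
\end{lemma}

\begin{IEEEproof}
We apply~\eqref{eq:drift_t} to three functions.

First, let $\varphi(W)=k-\dim W$. Then $\sum_jD_{g_j}\varphi(W)$ is the number of columns outside $W$, which is $\sum_L\nu(L)$. The process $z_i$ spends expected time $1/s_i$ at each of the values $0,\ldots,s_i-1$. By~\eqref{eq:U}, the right side of~\eqref{eq:drift_t} is
\[
\sum_{i=1}^f\sum_{z=0}^{s_i-1}\frac{s_i-z}{s_i}=\sum_{i=1}^f\frac{s_i+1}{2}=\frac{k+f}{2}.
\]

Second, let $\varphi(W)=|\{j:g_j\notin W\}|$. If $W+\langle g_j\rangle$ is a cover $L$, then $D_{g_j}\varphi(W)$ is the number of columns in $L\setminus W$, which is $\nu(L)$. Hence
\[
\cA\Bigl[\sum_L\nu(L)^2\Bigr]=\sum_{j=1}^n\int_0^\infty\Pr[g_j\notin U(y)]\,dy.
\]
A nonzero column with file support $I$ lies in $U(y)$ for all $y\geq\max_{i\in I}X_i$, so its term is at most $1+\beta(I)$. A zero column contributes nothing. Since $\beta(I)=0$ when $|I|=1$, this proves~\eqref{eq:second}.

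Third, let $\varphi(W)$ be the indicator of $F_i\not\subseteq W$. Then $D_{g_j}\varphi(W)$ equals one if $W+\langle g_j\rangle$ is a cover equal to $W+F_i$, and it equals zero otherwise. The left sides of~\eqref{eq:drift_t} and~\eqref{eq:cross} therefore agree. By~\eqref{eq:U}, the right side of~\eqref{eq:drift_t} is $\E[X_i]=1$.
\end{IEEEproof}

The retrieval times enter through the second clock.

\begin{lemma}\label{lem:completion}
For every $i\in[f]$,
\begin{equation}\label{eq:completion}
\cA\Bigl[\sum_{L:\,i\in J(L)}s(J(L))\Bigr]\leq\theta_i.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply~\eqref{eq:drift_y} to the indicator $\varphi$ of $F_i\not\subseteq W$. The right side is $\theta_i$, so it suffices to compare the integrands on the left sides of~\eqref{eq:drift_y} and~\eqref{eq:completion}. The former is nonnegative, and the latter vanishes unless $L:=W+F_i$ is a cover.

Suppose that $L$ is a cover, and let $r\in J(L)$. Since $F_r\not\subseteq W$, we have $z_r<s_r$. The vector $h:=h_{r,z_r+1}$ is not among the generators of $W$, so $h\notin W$ by Lemma~\ref{lem:generic}. As $h\in F_r\subseteq L$, it follows that $W+\langle h\rangle=L\supseteq F_i$, and hence $D_h\varphi(W)=1$. Every $r\in J(L)$ thus contributes $s_r$ to the integrand in~\eqref{eq:drift_y}, which is therefore at least $s(J(L))$.
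\end{IEEEproof}

\section{Sharp Bounds in Terms of Mixed Columns}\label{sec:bounds}

\subsection{The Upper Bound}

The four counts are linked by an inequality that holds for each cover separately.

\begin{lemma}\label{lem:square}
Let $\lambda_1,\ldots,\lambda_f$ be real numbers, let $J\subseteq[f]$, and let $\nu$ be a nonnegative integer. Then
\begin{equation}\label{eq:square}
\nu+2\nu\sum_{i\in J}\lambda_i\leq\nu^2+|J|\,\nu+s(J)\sum_{i\in J}\frac{\lambda_i^2}{s_i}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $J$ is empty, the claim is $\nu\leq\nu^2$. Otherwise $\nu\leq|J|\,\nu$, and the Cauchy--Schwarz inequality gives
\[
2\nu\sum_{i\in J}\lambda_i\leq\nu^2+\Bigl(\sum_{i\in J}\lambda_i\Bigr)^2\leq\nu^2+s(J)\sum_{i\in J}\frac{\lambda_i^2}{s_i}.
\]
Adding the two estimates proves~\eqref{eq:square}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Over any finite field, every generator matrix $G\in\F_q^{k\times n}$ with mixing pattern $\cI$ satisfies
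\begin{equation}\label{eq:upper}
\sum_{i=1}^f\frac{s_i}{E_i(G)}\leq1+\frac{\Delta(\cI)}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\lambda_i:=s_i/\theta_i$. Use~\eqref{eq:square} with $\nu=\nu(L)$ and $J=J(L)$, sum over the covers $L$ of $W$, and apply $\cA$. By~\eqref{eq:first} and~\eqref{eq:cross}, the left side becomes
\[
\frac{k+f}{2}+2\sum_{i=1}^f\lambda_i.
\]
By~\eqref{eq:second}, \eqref{eq:cross}, and~\eqref{eq:completion}, the three terms on the right become at most
\[
n+\sum_{I\in\cI}\beta(I),\qquad f,\qquad\text{and}\qquad\sum_{i=1}^f\frac{\lambda_i^2\theta_i}{s_i},
\]
respectively. The last sum equals $\sum_i\lambda_i$. Rearranging gives
\[
\sum_{i=1}^f\frac{s_i}{\theta_i}\leq n+\sum_{I\in\cI}\beta(I)-\frac{k-f}{2}=n+\Delta(\cI).
\]
Division by $n$, together with~\eqref{eq:theta}, yields~\eqref{eq:upper}.
\end{IEEEproof}

For two files, the constant has a closed form.

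\begin{lemma}\label{lem:beta}
If $f=2$, then $\beta(\{1,2\})$ equals the number $\beta$ in~\eqref{eq:beta}.
\end{lemma}

\begin{IEEEproof}
Let $X_i^+$ be the time of arrival number $s_i+1$ in the Poisson process that defines $X_i$. The density of $X_i$ is $s_i^{s_i}x^{s_i-1}e^{-s_ix}/(s_i-1)!$, and multiplying it by $x$ gives the density of $X_i^+$. Splitting according to which of $X_1,X_2$ is larger, we get
\[
\E[\max\{X_1,X_2\}]=\Pr[X_1^+>X_2]+\Pr[X_2^+>X_1].
\]
Merge the two processes, and let $B$ count how many of the first $k$ arrivals come from the first process. Then $B$ is binomial with parameters $k$ and $s_1/k$. Up to null events, $X_1^+>X_2$ means $B\leq s_1$, and $X_2^+>X_1$ means $B\geq s_1$. The two probabilities sum to $1+\Pr[B=s_1]=1+\beta$.
\end{IEEEproof}

\begin{corollary}\label{cor:two_file}
For $f=2$, a pattern with $M$ members has $\Delta(\cI)=\beta M-(k-2)/2$. Hence every generator matrix with $M$ mixed columns satisfies~\eqref{eq:two_file}.
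\end{corollary}

\subsection{A Matching Construction}

We next show that $\Delta(\cI)$ in~\eqref{eq:upper} cannot be replaced by any smaller number that is independent of the length and the field. Fix the file dimensions and a multiset $\cI=\{I_1,\ldots,I_M\}$ of subsets of $[f]$, each of size at least two. Let $m\geq1$ be an integer and let $q>m\max_is_i$ be a prime power.

For each $i$, take a systematic generator matrix of an $[ms_i+1,s_i]$ Reed--Solomon code over $\F_q$, with the identity in its first $s_i$ positions, and regard its columns as vectors of $F_i$. Any $s_i$ of them form a basis of $F_i$. Store the first $ms_i$ of them as pure columns, and call the last one $u_i$. For each $j\in[M]$, store the mixed column $\sum_{i\in I_j}u_i$. The resulting matrix $G_{m,q}$ is systematic, has no zero columns, has mixing pattern $\cI$, and has length $n=mk+M$.

\begin{theorem}\label{thm:construction}
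For fixed file dimensions and a fixed pattern $\cI$,
\[
\sum_{i=1}^f\frac{s_i}{E_i(G_{m,q})}=1+\frac{\Delta(\cI)-o(1)}{n}
\]
as $m\to\infty$, uniformly over prime powers $q>m\max_is_i$.
\end{theorem}

\begin{IEEEproof}
In view of Theorem~\ref{thm:upper}, only a lower bound on the sum is needed. Let $B_i(t)$ be the number of distinct indices of pure columns in $F_i$ drawn by time $t$. It is binomial with parameters $ms_i$ and $1-e^{-t}$. File $F_i$ is recovered when $B_i(t)\geq s_i$, and
\begin{align}
\int_0^\infty\Pr[B_i(t)<s_i]\,dt&=H_{ms_i}-H_{ms_i-s_i}\notag\\
&=\frac1m+\frac{s_i-1}{2s_im^2}+O(m^{-3}).\label{eq:pure}
\end{align}

For $j\in[M]$ and $i\in I_j$, let $R_{i,j}(t)$ be the event that
\begin{itemize}
\item $B_i(t)=s_i-1$;
\item $B_r(t)\geq s_r$ for every $r\in I_j\setminus\{i\}$;
\item of the $M$ mixed columns, the $j$-th and no other has been drawn by time $t$.
\end{itemize}
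On this event, $V(t)$ contains $\sum_{r\in I_j}u_r$ and every $u_r$ with $r\in I_j\setminus\{i\}$. It therefore contains $u_i$, which completes the drawn pure columns of $F_i$ to a basis of $F_i$. For fixed $i$ and $t$, the events $R_{i,j}(t)$ are disjoint subsets of $\{B_i(t)<s_i\}$. Consequently,
\begin{equation}\label{eq:saving}
\theta_i\leq H_{ms_i}-H_{ms_i-s_i}-\sum_{j:\,i\in I_j}\int_0^\infty\Pr[R_{i,j}(t)]\,dt.
\end{equation}

The conditions defining $R_{i,j}(t)$ concern disjoint sets of indices, so they are independent. The third has probability $(1-e^{-t})e^{-(M-1)t}$. Put $t=x/m$ with $x>0$ fixed. As $m\to\infty$, the variable $B_r(x/m)$ converges in distribution to a Poisson variable with mean $s_rx$. Writing $\rho_i$ for the density of $X_i$, we obtain
\begin{align*}
\Pr[B_i(x/m)=s_i-1]&\to\rho_i(x)/s_i,\\
\Pr[B_r(x/m)\geq s_r]&\to\Pr[X_r\leq x],
\end{align*}
and hence
\[
m\Pr[R_{i,j}(x/m)]\to\frac{x\rho_i(x)}{s_i}\prod_{r\in I_j\setminus\{i\}}\Pr[X_r\leq x].
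\]
The integral of this limit over $x>0$ is $c_{i,j}/s_i$, where
\[
c_{i,j}:=\E\Bigl[X_i\,\mathbf 1\Bigl\{X_i=\max_{r\in I_j}X_r\Bigr\}\Bigr].
\]
Fatou's lemma now gives
\[
\liminf_{m\to\infty}\;m^2\int_0^\infty\Pr[R_{i,j}(t)]\,dt\geq\frac{c_{i,j}}{s_i}.
\]

Let $c_i:=\sum_{j:\,i\in I_j}c_{i,j}$. By~\eqref{eq:pure} and~\eqref{eq:saving},
\[
\theta_i\leq\frac1m\Bigl(1+\frac{(s_i-1)/2-c_i+o(1)}{s_im}\Bigr),
\]
and therefore
\[
\frac{s_i}{\theta_i}\geq ms_i-\frac{s_i-1}{2}+c_i-o(1).
\]
Ties among the $X_r$ have probability zero, so $\sum_{i\in I_j}c_{i,j}=1+\beta(I_j)$. Summing over $i$ yields
\begin{align*}
\sum_{i=1}^f\frac{s_i}{\theta_i}&\geq mk-\frac{k-f}{2}+M+\sum_{j=1}^M\beta(I_j)-o(1)\\
&=n+\Delta(\cI)-o(1).
\end{align*}
The right side of~\eqref{eq:saving} does not depend on $q$, so neither does the error term. Dividing by $n$ completes the proof.
\end{IEEEproof}

\subsection{The Threshold}

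The two theorems identify the mixing patterns that force the hyperbolic bound over all finite fields.

\begin{corollary}\label{cor:criterion}
Fix $f\geq2$ file dimensions and a mixing pattern $\cI$. If $\Delta(\cI)\leq0$, then $\sum_is_i/E_i(G)\leq1$ for every generator matrix with pattern $\cI$ over every finite field. If $\Delta(\cI)>0$, then over every sufficiently large finite field some systematic generator matrix with pattern $\cI$ and no zero columns has $\sum_is_i/E_i(G)>1$.
\end{corollary}

\begin{IEEEproof}
The first statement follows from Theorem~\ref{thm:upper}. For the second, fix $m$ so large that the error term in Theorem~\ref{thm:construction} is below $\Delta(\cI)$, and take $G_{m,q}$ for any $q>m\max_is_i$.
\end{IEEEproof}

Our main result is the two-file case, which follows from Corollaries~\ref{cor:two_file} and~\ref{cor:criterion}.

\begin{theorem}\label{thm:main}
Let $f=2$ and $\max\{s_1,s_2\}\geq2$, and put
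\[
M^*:=\left\lfloor\frac{k-2}{2\beta}\right\rfloor=\left\lfloor\frac{(k-2)\,k^k}{2\binom{k}{s_1}s_1^{s_1}s_2^{s_2}}\right\rfloor.
\]
\begin{enumerate}
\item Over every finite field, every rank-$k$ generator matrix with at most $M^*$ mixed columns satisfies~\eqref{eq:hyperbolic}.
\item For every integer $M>M^*$ there is a number $q_0=q_0(s_1,s_2,M)$ such that, for every prime power $q\geq q_0$, some systematic generator matrix over $\F_q$ with exactly $M$ mixed columns and no zero columns violates~\eqref{eq:hyperbolic}.
\end{enumerate}
\end{theorem}

To compare $M^*$ with $(k-2)/2$, we use the standard Stirling estimates for binomial coefficients~\cite[Ch.~10, Lem.~7]{macwilliams1977theory}, which in our notation state that
\[
\sqrt{\frac{k}{8s_1s_2}}\leq\beta\leq\sqrt{\frac{k}{2\pi s_1s_2}}.
\]
They give
\[
\left\lfloor(k-2)\sqrt{\frac{\pi s_1s_2}{2k}}\right\rfloor\leq M^*\leq(k-2)\sqrt{\frac{2s_1s_2}{k}}.
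\]
Thus $M^*$ has order $k\sqrt{\min\{s_1,s_2\}}$. Since $s_1s_2/k\geq2/3$ when $\max\{s_1,s_2\}\geq2$, we also have $M^*\geq k-2$. For $s_1=s_2=s$, Stirling's formula gives
\[
M^*=\left\lfloor\frac{(s-1)4^s}{\binom{2s}{s}}\right\rfloor=(1+o(1))\sqrt{\pi}\,s^{3/2}
\]
as $s\to\infty$. Table~\ref{tab:values} lists some values. A systematic matrix has $M\leq n-k$, so every systematic code with $n\leq k+M^*$ satisfies~\eqref{eq:hyperbolic}, however its parities are chosen.

\begin{table}[t]
\caption{Largest number of mixed columns covered}
\label{tab:values}
\centering
\begin{tabular}{c|c|c|c}
$(s_1,s_2)$ & $\beta$ & Bound of~\cite{vlachos2026hyperbolic} & Theorem~\ref{thm:main}\\
\hline
$(1,2)$ & $4/9$ & $0$ & $1$\\
$(2,2)$ & $3/8$ & $1$ & $2$\\
$(3,3)$ & $5/16$ & $2$ & $6$\\
$(5,5)$ & $63/256$ & $4$ & $16$\\
$(10,10)$ & $0.17619\ldots$ & $9$ & $51$\\
$(100,100)$ & $0.05634\ldots$ & $99$ & $1756$
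\end{tabular}
\end{table}

The smallest case, $(s_1,s_2)=(1,2)$, shows both parts of the theorem. Here $M^*=1$. The bound for one mixed column was announced in~\cite{vlachos2026hyperbolic} for $n=4$, and Theorem~\ref{thm:main} proves it for all $n$. For $M=2$, take $G_{7,16}$, which has length $23$. Its two mixed columns are equal, and the recovery argument behind~\eqref{eq:saving} applies whenever at least one of them has been drawn. With $w(t):=1-e^{-2t}$, this gives
\begin{align*}
\theta_1&\leq\tfrac17-\int_0^\infty\! w(t)\Pr[B_1(t)=0,\,B_2(t)\geq2]\,dt\\
&=\tfrac17-\tfrac{13}{210}+\tfrac{91}{2277}<0.121,\\
\theta_2&\leq\tfrac1{14}+\tfrac1{13}-\int_0^\infty\! w(t)\Pr[B_1(t)\geq1,\,B_2(t)=1]\,dt\\
&=\tfrac1{14}+\tfrac7{120}+\tfrac1{30}-\tfrac7{253}<0.1355.
\end{align*}
Hence $1/\theta_1+2/\theta_2>23.02>n$, and~\eqref{eq:hyperbolic} fails.

\section{Conclusion}\label{sec:conclusion}

We considered files encoded by a linear code and read by uniform noiseless sampling. For two files and any finite field, the coefficient of $M$ in the bound~\eqref{eq:old} can be lowered from one to $\beta$, and no assumption on the generator matrix is needed beyond full rank. Reed--Solomon codes for the individual files, joined by $M$ mixed columns, show that the resulting inequality is asymptotically sharp over large fields. Conjecture~\ref{conj:hyperbolic} is therefore true for codes with $M\leq(k-2)/(2\beta)$, and for each larger $M$ it is false over all sufficiently large fields. For $f$ files, the corresponding condition is $\sum_{I\in\cI}\beta(I)\leq(k-f)/2$.

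Several questions remain open:
\begin{itemize}
\item Find the threshold over a fixed small field. Part~1 of Theorem~\ref{thm:main} holds for every $q$, but the violating codes use long MDS codes. In particular, our results do not decide Conjecture~\ref{conj:hyperbolic} for binary codes.
\item Determine the least length of a code that violates~\eqref{eq:hyperbolic} for given $s_1$ and $s_2$. For systematic codes, Theorem~\ref{thm:main} shows that it exceeds $k+M^*$.
\item Find the maximum of $\sum_is_i/E_i(G)$ when both $n$ and $M$ are prescribed. Theorem~\ref{thm:construction} matches the upper bound only as $n\to\infty$ with the pattern fixed.
\end{itemize}

\end{document}
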